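# A DIRECT PROOF OF THE PROFILED HESSIAN IDENTITY FOR PHYSICS LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compatibility training scores a prediction by its smallest squared residual over a family of equations. The central theorem of *Unbiased Physics Losses under Model Uncertainty* computes the Hessian of this score at the true solution. Its proof follows the standard route: construct a smooth minimizing parameter with the implicit function theorem, then differentiate it. We give a proof that needs neither step. We expand a square, apply Pythagoras' theorem, and substitute two values of the parameter. The argument never uses uniqueness of the minimizer away from the true solution, and it never differentiates the residual twice. It yields the Fréchet Hessian in Hilbert space and assumes a Lipschitz first derivative in place of three continuous derivatives. Smoothness of the profile and local recovery follow as short corollaries.

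## 1 INTRODUCTION

A physics-informed loss penalizes the residual $R_\mu(u)$ of a prediction $u$ in an equation with parameter $\mu$. When $\mu$ is only known to lie in a set $\mathcal U$, Anonymous (2027), the source paper of this note, proposes the compatibility loss

$$\mathcal C_{\mathcal U}(u):=\min_{\mu\in\mathcal U}\|R_\mu(u)\|^2 .$$

Theorem 4 of the source paper, which that paper calls its central geometric identity, determines the curvature of this loss at the true solution. A change in the prediction is penalized through the part of its residual response that no parameter change can cancel. We take this result as the main theorem.

For an affine residual, the identity is Pythagoras' theorem. For a nonlinear residual, the work lies in showing that a minimum of smooth functions has a second derivative at all. The source paper solves the normal equations with the implicit function theorem, shows that the resulting branch minimizes locally and then globally, and differentiates the branch. This is the usual method in variable projection (Bell & Burke, 2008), and recent treatments retain it (Li, 2026).

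Our proof compares the loss at two nearby predictions, starting from an arbitrary minimizer at the first. Moving that minimizer by the linear least-squares correction bounds the second loss from above. Any further move costs more than the linearization error can return, which bounds the second loss from below.

Such upper and lower comparisons are classical in sensitivity analysis (Shapiro, 1985; Bonnans & Shapiro, 2000) and profile likelihood (Murphy & van der Vaart, 2000). We let both predictions vary, so that one comparison supplies the gradient near the true solution and the Hessian at it. App. B discusses these connections.

**Contributions.** First, we prove the curvature identity from compactness and first-order calculus (Theorem 1; the whole proof is App. C.2). Second, we deduce the source paper's smoothness and local recovery conclusions from the same inequality (Sec. 3.3). Third, we weaken the smoothness hypothesis to a Lipschitz derivative and show that a Hölder derivative does not suffice (Sec. 4.2).

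## 2 Nominal Residual Bias

The source paper motivates profiling with a bias floor, its Theorem 1. We record that result because its proof can also be shortened. Let $u^\star$ be the true solution and let $P(u):=\|R_{\hat\mu}(u)\|^2$ for a fixed nominal parameter $\hat\mu$.

**Proposition 1 (Bias floor; Anonymous, 2027).** *Suppose $\mathcal L_{\rm data}$ and $P$ have $M$- and $K$-Lipschitz gradients on an open convex neighborhood $\mathcal N$ of $u^\star$, with $M>0$ and $K\ge0$. Suppose $\nabla\mathcal L_{\rm data}(u^\star)=0$ and $g_0:=\|\nabla P(u^\star)\|>0$. For $\lambda>0$, every stationary point $u\in\mathcal N$ of $\mathcal L_{\rm data}+\lambda P$ satisfies*

$$\|u-u^\star\|\ge\frac{\lambda g_0}{M+\lambda K},\tag{1}$$

*and this bound increases strictly with $\lambda$.*

The proof in App. C.1 uses the source paper's ingredients without its case distinction.

## 3 Compatibility Profiles and Retained Curvature

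This section states the identity and its consequences.

### 3.1 Regular Setting

Predictions and residuals lie in real Hilbert spaces $\mathcal H$ and $\mathcal Y$, and $\mathcal U\subset\mathbb R^p$ is compact. We write $R(u,\mu)=R_\mu(u)$ and make three assumptions.

- **(H1)** $R$ is continuous on an open set containing $\{u^\star\}\times\mathcal U$. The equation $R(u^\star,\mu)=0$ has exactly one solution $\mu^\star$ in $\mathcal U$, and $\mu^\star\in\operatorname{int}\mathcal U$.
- **(H2)** $R$ has a Lipschitz Fréchet derivative near $(u^\star,\mu^\star)$. Set $A:=D_uR(u^\star,\mu^\star)$ and $J:=\partial_\mu R(u^\star,\mu^\star)$.
- **(H3)** For some $\sigma>0$, $\|Jv\|\ge\sigma\|v\|$ for all $v\in\mathbb R^p$.

The source paper assumes (H1), (H3), and that $R$ is $C^3$, which implies (H2). Define

$$Q:=I-J(J^*J)^{-1}J^*,\qquad L:=-(J^*J)^{-1}J^*A .$$

Here $Q$ projects orthogonally onto $\operatorname{Range}(J)^\perp$, and $Lh$ is the linear least-squares correction for a prediction change $h$. Since $A+JL=QA$, Pythagoras' theorem gives

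$$\|Ah+J(Lh+w)\|^2=\|QAh\|^2+\|Jw\|^2.\tag{2}$$

### 3.2 Curvature Identity

**Theorem 1 (Exact profiled Hessian).** *Under (H1)–(H3), $\mathcal C_{\mathcal U}$ is Fréchet differentiable near $u^\star$, its gradient is Fréchet differentiable at $u^\star$, and*

$$\nabla\mathcal C_{\mathcal U}(u^\star)=0,\qquad D^2\mathcal C_{\mathcal U}(u^\star)[h,k]=2\langle QAh,QAk\rangle\qquad(h,k\in\mathcal H).\tag{3}$$

*Moreover, for every $\varepsilon>0$ and all sufficiently small $\|u-u^\star\|$ and $\|h\|$,*

$$\Big|\,\mathcal C_{\mathcal U}(u+h)-\mathcal C_{\mathcal U}(u)-\langle\nabla\mathcal C_{\mathcal U}(u),h\rangle-\|QAh\|^2\Big|\le\varepsilon\|h\|^2.\tag{4}$$

The proof rests on Eq. 2. Nonlinearity perturbs this quadratic form by at most $\varepsilon(\|h\|^2+\|w\|^2)$. The term $\|Jw\|^2$ absorbs $\varepsilon\|w\|^2$, so minimizing over $w$ leaves an error of at most $\varepsilon\|h\|^2$.

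### 3.3 Smoothness and Recovery

The source paper establishes a unique smooth minimizer before it computes the Hessian. Here these properties come afterwards.

**Corollary 1 (Unique and smooth profile).** *Under (H1)–(H3), the minimizer $\mu(u)$ of $\|R(u,\cdot)\|^2$ over $\mathcal U$ is unique and Lipschitz near $u^\star$, and $D\mu(u^\star)=L$. If $R$ is $C^m$ near $(u^\star,\mu^\star)$ with $m\ge2$, then $\mu$ is $C^{m-1}$ and $\mathcal C_{\mathcal U}$ is $C^m$ near $u^\star$.*

With $m=3$, this recovers the uniqueness and smoothness in the source paper's Corollary 4 and the derivative formula in its Lemma 2. The next statement is its Corollary 5 under our weaker hypotheses.

**Corollary 2 (Local recovery).** *Assume (H1)–(H3), and let $\mathcal L_{\rm data}$ be $C^2$ near $u^\star$ with $\nabla\mathcal L_{\rm data}(u^\star)=0$. Suppose that for some $\lambda,\gamma>0$,*

$$D^2\mathcal L_{\rm data}(u^\star)[h,h]+2\lambda\|QAh\|^2\ge\gamma\|h\|^2\qquad(h\in\mathcal H).$$

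*Then $\mathcal J_{\rm comp}:=\mathcal L_{\rm data}+\lambda\mathcal C_{\mathcal U}$ is $(\gamma/2)$-strongly convex on a ball about $u^\star$, and $u^\star$ is its only minimizer there.*

## 4 Proof Structure and Regularity

### 4.1 Steps Removed

Table 1 compares our proof with the standard one. The standard column describes the economical form of that argument, without the source paper's separate strong-convexity step.

Table 1: Ingredients needed to reach Eq. 3.

| Ingredient | Standard proof | App. C.2 |
|---|---|---|
| Minimizers approach $\mu^\star$ by compactness | yes | yes |
| The derivative vanishes at an interior minimum | yes | yes |
| Implicit function theorem | yes | no |
| Identification of the minimizer with a unique critical branch | yes | no |
| Differentiation of the minimizer | yes | no |
| Second derivatives of $R$ | yes | no |
| Remaining calculation | second-order chain rule | one square, two substitutions, triangle inequality |

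The proof does not rebuild the implicit function theorem under another name, since it contains no iteration or fixed-point argument. It also applies when the normal equations are not $C^1$, which (H2) allows and the classical implicit function theorem does not.

### 4.2 Sharpness of the Lipschitz Hypothesis

Fix $0<\alpha<1$. Take $\mathcal H=\mathcal Y=\mathbb R^2$, $\mathcal U=[-1,1]$, $(u^\star,\mu^\star)=(0,0)$, and

$$R_\mu(s,t)=\big(s-\mu,\ t-|\mu|^{1+\alpha}\big).$$

Then (H1) and (H3) hold, and $DR$ is $\alpha$-Hölder. For $t>0$ and small $\mu\ne0$,

$$\|R_\mu(0,t)\|^2-\|R_0(0,t)\|^2=\mu^2-2t|\mu|^{1+\alpha}+|\mu|^{2+2\alpha}<0 .$$

By symmetry, there are two minimizers $\pm a\neq0$. The smooth functions $\|R_{\pm a}\|^2$ touch $\mathcal C_{\mathcal U}$ from above at $(0,t)$, with different $s$-derivatives $\mp2a$. Hence $\mathcal C_{\mathcal U}$ is not differentiable at any $(0,t)$ with $t>0$, and the conclusion of Theorem 1 fails.

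## 5 Conclusion

The profiled Hessian can be read from a two-sided estimate on loss values. This estimate needs only that minimizers approach the true parameter. Their uniqueness and smoothness, and local recovery of the solution, follow from the same estimate.

## APPENDIX TABLE OF CONTENTS

- A Notation
- B Related Work
- C Proofs of Formal Statements
- D Limitations

## A Notation

Derivatives are Fréchet derivatives, and $^*$ denotes the Hilbert adjoint. We abbreviate $\mathcal C:=\mathcal C_{\mathcal U}$. A *minimizer at $u$* is any $\mu\in\mathcal U$ with $\|R(u,\mu)\|^2=\mathcal C(u)$.

## B Related Work

**Variable projection and Schur complements.** Eq. 3 is the zero-residual case of the classical Schur-complement formula for a partial minimum, familiar from variable projection (Golub & Pereyra, 1973; Ruhe & Wedin, 1980). Bell & Burke (2008), Aravkin & van Leeuwen (2012, Theorem 2.1), Chowdhary et al. (2026, Theorem 28), and Li (2026, Theorem 3) obtain the reduced Hessian through the derivative of the minimizer. The formula is not new here, and our compactness step is the standard one.

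**Upper and lower estimates of optimal values.** These are the closest precedents for our method. Shapiro (1985) and Bonnans & Shapiro (2000) derive second-order directional expansions of optimal values from matching bounds. Murphy & van der Vaart (2000) expand a profile likelihood by moving nuisance maximizers along approximately least favorable submodels. Our competitor $\mu+Lh$ is the deterministic version of that device. An expansion at one point does not by itself give a second derivative, as $t^3\sin(1/t)$ shows. Our contribution is to run the comparison from every nearby prediction with the same $L$, which removes the separate differentiability argument.

**Converse Taylor arguments.** Recovering derivatives from expansions that are uniform in the base point is the idea behind converse Taylor theorems (Whitney, 1934; Albrecht & Diamond, 1971). Azagra et al. (2023) use a similar test of a gradient against a small displacement for convex functions. The last step of App. C.2 is an elementary instance, proved in place.

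**Lipschitz derivatives.** Bütikofer et al. (2010) study second-order expansions of $C^{1,1}$ critical value functions using generalized derivatives. The $C^{1,1}$ threshold is also known for nearest-point projections onto manifolds (Federer, 1959; Leobacher & Steinicke, 2020). The example in Sec. 4.2 is the squared distance to a standard curve of zero reach.

## C Proofs of Formal Statements

**Setting and conventions.** In Apps. C.2–C.4, we translate so that $(u^\star,\mu^\star)=(0,0)$. Constants in $O(\cdot)$ are uniform on a fixed ball about the origin on which (H2) holds.

### C.1 Nominal Bias Floor

*Proof of Proposition 1.* The gradient of $\mathcal L_{\rm data}+\lambda P$ is $(M+\lambda K)$-Lipschitz, vanishes at $u$, and has norm $\lambda g_0$ at $u^\star$. This gives Eq. 1. The bound equals $g_0/(M/\lambda+K)$, which increases strictly with $\lambda$. □

### C.2 Exact Profiled Hessian

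*Proof of Theorem 1.* We first locate the minimizers. They exist for small $u$ by compactness and continuity. If $u_n\to0$ and $\mu_n$ is a minimizer at $u_n$, then $\|R(u_n,\mu_n)\|\le\|R(u_n,0)\|\to0$. By (H1), the only limit point of $\mu_n$ in the compact set $\mathcal U$ is $0$. Thus all minimizers at $u$ tend to $0$ with $u$, and they are interior when $u$ is small.

We next expand the square. Let $\mu$ be any minimizer at a small $u$, and put

$$x:=(u,\mu),\qquad d:=(h,Lh+w),\qquad \Delta:=R(x+d)-R(x).$$

By (H2), $\Delta=DR(x)d+O(\|d\|^2)$, $R(x)=O(\|x\|)$, and $DR(x)=DR(0)+O(\|x\|)$. Therefore

$$\begin{aligned}\|R(x+d)\|^2&=\|R(x)\|^2+2\langle R(x),\Delta\rangle+\|\Delta\|^2\\&=\mathcal C(u)+2\langle R(x),DR(x)d\rangle+\|DR(0)d\|^2+O\big((\|x\|+\|d\|)\|d\|^2\big).\end{aligned}$$

Because $\mu$ is an interior minimizer, the term linear in $d$ has no parameter component. It equals $\langle g,h\rangle$, where $g:=2D_uR(x)^*R(x)$. The quadratic term is given by Eq. 2, and $\|d\|^2=O(\|h\|^2+\|w\|^2)$. Hence, given $0<\varepsilon<\sigma^2$, for all sufficiently small $u,h,w$,

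$$\Big|\,\|R(u+h,\mu+Lh+w)\|^2-\mathcal C(u)-\langle g,h\rangle-\|QAh\|^2-\|Jw\|^2\Big|\le\varepsilon\big(\|h\|^2+\|w\|^2\big).$$

We now substitute two values of $w$. The choice $w=0$ bounds $\mathcal C(u+h)$ from above, since $\mu+Lh\in\mathcal U$ for small $u,h$. For the lower bound, let $\mu'$ be any minimizer at $u+h$ and choose $w=\mu'-\mu-Lh$, which is small by the first paragraph. Using (H3), we obtain for all sufficiently small $u,h$,

$$(\sigma^2-\varepsilon)\|\mu'-\mu-Lh\|^2-\varepsilon\|h\|^2\ \le\ \mathcal C(u+h)-\mathcal C(u)-\langle g,h\rangle-\|QAh\|^2\ \le\ \varepsilon\|h\|^2.\tag{5}$$

The middle expression thus has absolute value at most $\varepsilon\|h\|^2$. One fixed $\varepsilon$ shows that $\mathcal C$ is differentiable near $0$ with $\nabla\mathcal C(u)=g$, and arbitrary $\varepsilon$ gives Eq. 4. Since $R(0)=0$, we have $\mathcal C(0)=0$ and $\nabla\mathcal C(0)=0$.

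Finally, we read off the Hessian. For $E(u):=\mathcal C(u)-\|QAu\|^2$, Eq. 4 becomes

$$|E(u+h)-E(u)-\langle\nabla E(u),h\rangle|\le\varepsilon\|h\|^2 .$$

At $u=0$, this says $|E(h)|\le\varepsilon\|h\|^2$. So for small $u$ and every $h$ with $\|h\|=\|u\|$,

$$|\langle\nabla E(u),h\rangle|\le|E(u+h)|+|E(u)|+\varepsilon\|h\|^2\le6\varepsilon\|u\|^2 .$$

Thus $\|\nabla E(u)\|\le6\varepsilon\|u\|$. As $\varepsilon$ is arbitrary, $\nabla\mathcal C(u)=2(QA)^*QAu+o(\|u\|)$, which is Eq. 3. □

### C.3 Uniqueness and Smoothness of the Profile

*Proof of Corollary 1.* The two ends of Eq. 5 give

$$(\sigma^2-\varepsilon)\|\mu'-\mu-Lh\|^2\le2\varepsilon\|h\|^2 .$$

For one fixed $\varepsilon$, the case $h=0$ gives uniqueness, and general $h$ gives Lipschitz continuity. Taking $u=0$ and $\varepsilon$ arbitrarily small gives $D\mu(0)=L$.

Higher smoothness follows by the usual bootstrap. Suppose $R$ is $C^m$, and let $F:=\|R\|^2$, with subscripts denoting partial derivatives. Since $F_{\mu\mu}(0)=2J^*J$ is invertible, $\Lambda:=-F_{\mu\mu}^{-1}F_{\mu u}$ is $C^{m-2}$ near $0$. The derivative $F_\mu$ vanishes at both $(u,\mu(u))$ and $(u+h,\mu(u+h))$. Expanding at the first point and using the Lipschitz bound on $\mu$ gives

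$$0=F_{\mu u}h+F_{\mu\mu}\big(\mu(u+h)-\mu(u)\big)+o(\|h\|).$$

Hence $D\mu(u)=\Lambda(u,\mu(u))$. If $\mu$ is $C^j$ with $0\le j\le m-2$, this identity makes it $C^{j+1}$, so $\mu$ is $C^{m-1}$. By App. C.2, $\nabla\mathcal C(u)=\nabla_uF(u,\mu(u))$. This gradient is $C^{m-1}$, so $\mathcal C$ is $C^m$. □

### C.4 Local Recovery

*Proof of Corollary 2.* Take $\varepsilon=\gamma/(4+4\lambda)$, and add $\lambda$ times the lower bound in Eq. 4 to Taylor's formula for $\mathcal L_{\rm data}$. For $u$ and $u+h$ in a small ball about $0$,

$$\mathcal J_{\rm comp}(u+h)-\mathcal J_{\rm comp}(u)-\langle\nabla\mathcal J_{\rm comp}(u),h\rangle\ge\Big(\frac\gamma2-(1+\lambda)\varepsilon\Big)\|h\|^2=\frac\gamma4\|h\|^2 .$$

This inequality is $(\gamma/2)$-strong convexity. Since $\nabla\mathcal J_{\rm comp}(0)=0$, the case $u=0$ shows that $0$ is the only minimizer on the ball. □

## D Limitations

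The simplification lies in the prerequisites and the number of intermediate results. If the implicit function theorem is granted at no cost, the standard proof can be compressed to a similar printed length. The individual devices used here are classical. We know of no earlier text that combines them into this proof, but the combination may be folklore. Like the source theorem, Theorem 1 does not cover boundary parameters, several compatible parameters, or a rank-deficient $J$.
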